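# A One-Pass Proof of the $O(n\log n)$ Bound for Minimum-Cost Shortest-Path Interdiction by Upgrading Edges on Trees with Weighted $l_\infty$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a rooted tree with $n$ nodes, positive edge costs and upper bounds on the edge weights, the problem MCSPIT$_\infty$ asks for an upgrade of least weighted $l_\infty$ cost that brings every root–leaf distance up to a given value. The problem MCDSPIT$_\infty$ also imposes a lower bound on the sum of these distances. Zhang and Li proved that both can be solved in $O(n\log n)$ time, with arithmetic operations counted at unit cost. We give a simpler proof. A four-line procedure is called at each leaf of one depth-first traversal, and once more for the sum. Optimality follows from one inequality, and the running time from the fact that each edge is fixed at its upper bound at most once. No binary search or auxiliary optimization problem is needed, and after one initial sort the algorithms take linear time.

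**Keywords:** network interdiction problem; upgrading edges; shortest path; tree; weighted $l_\infty$ norm; variable fixing

**MSC:** 90C27

## 1. Introduction

In a network interdiction problem, one player spends limited resources to make a network less useful to another [1]. The shortest-path version, in which edges are deleted, goes back to Corley and Sha [2] and is NP-hard [3]. When a connection can be slowed but not destroyed, it is more natural to increase, or *upgrade*, edge weights. On trees, this leads to the following problems.

Let $T=(V,E)$ be a tree with $n\ge2$ nodes, rooted at $v_1$. Let $Y=\{t_1,\dots,t_r\}$ be its set of leaves, and let $P_k$ be the path from $v_1$ to $t_k$. Each edge $e$ has a real weight $w(e)$, a real upper bound $u(e)\ge w(e)$ and a cost $c(e)>0$. For a weight vector $x$, write $x(P_k):=\sum_{e\in P_k}x(e)$. Given a number $D$, the minimum-cost shortest-path interdiction problem with the weighted $l_\infty$ norm is

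$$
(\mathrm{MCSPIT}_\infty)\qquad
\begin{aligned}
\min_x\quad & C(x):=\max_{e\in E}c(e)\bigl(x(e)-w(e)\bigr)\\
\text{s.t.}\quad & x(P_k)\ge D,\quad t_k\in Y,\\
& w(e)\le x(e)\le u(e),\quad e\in E.
\end{aligned}
\tag{1}
$$

Given a second number $B$, the double interdiction problem MCDSPIT$_\infty$ is model (1) with the further constraint

$$
\sum_{t_k\in Y}x(P_k)\ge B. \tag{2}
$$

To *solve* either problem means to return an optimal solution and its value, or to report correctly that the problem is infeasible. Arithmetic operations and comparisons take unit time.

The analogue of (1) with the weighted $l_1$ norm can be solved in $O(n^2)$ time [4], and the analogue with the weighted Hamming distance is NP-hard [5]. For the weighted $l_\infty$ norm, Li et al. [6] handled constraint (2) alone in $O(n\log n)$ time by binary search.

Zhang and Li [7] then obtained the same bound for MCSPIT$_\infty$ and MCDSPIT$_\infty$ (their Theorems 7 and 11). They first solve the problem with a fixed budget and distinguish four ranges of $D$. They then locate the optimum by a binary search over the costs at which edges reach their bounds, and verify closed formulas for it. The double problem takes a second binary search and a further formula. More recently, Zhang et al. [8] used the algorithm of [7] as the starting point for a restricted inverse problem, which they also solve by binary search.

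In this paper, we reprove both theorems of [7] without searching for the optimum. We go through the constraints once and raise the cost only when the current constraint forces us to. The cost is therefore never too high, and a constraint that has been met never needs to be checked again. Table 1 compares the approaches.

**Table 1.** Methods for the weighted $l_\infty$ norm. Each begins with an $O(n\log n)$ sort.

| Problem | Method | Bound after sorting | Reference |
|---|---|---|---|
| MCSPIT$_\infty$ | budget subproblem, case analysis, binary search | $O(n\log n)$ | [7] |
| MCSPIT$_\infty$ | one traversal | $O(n)$ | Section 2 |
| MCDSPIT$_\infty$ | the method of [7] above, then a second binary search | $O(n\log n)$ | [7] |
| MCDSPIT$_\infty$ | the same traversal, then one more call | $O(n)$ | Section 3 |

The basic step is classical: ignore the bounds, solve a linear equation, fix the variables that overshoot, and repeat. This is the variable-fixing method of Bitran and Hax [9], used for minimax allocation by Luss and Smith [10]. It can also be viewed as Newton's method; see [11,12] for Newton steps and monotone breakpoint scans on a single knapsack constraint. Bérczi et al. [13] raise a single parameter to eliminate violated constraints in general inverse problems, with a pseudo-polynomial bound for the weighted $l_\infty$ norm. The vectors $w_M$ and the sorted values $b(e)$ below appear in [6,7], and an inequality like the one in our optimality proof is used for a single path in [8, Section 2.3].

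Our contribution is to carry one variable-fixing computation through all the constraints in depth-first order, so that each step takes constant time. The proofs use none of the cited results.

The rest of the paper is arranged as follows. Section 2 treats MCSPIT$_\infty$, and Section 3 treats MCDSPIT$_\infty$. Section 4 gives an example, and Section 5 concludes.

## 2. Solving the Problem MCSPIT$_\infty$

In this section, we give a procedure that enforces one constraint, and then apply it along a traversal of the tree.

Apart from the bounds $w\le x\le u$, every constraint in (1) has the form

$$
\sum_{e\in E}q(e)\,x(e)\ge d,\qquad\text{where } q\ge0. \tag{3}
$$

For the leaf $t_k$, the vector $q$ is the indicator of $P_k$, and $d=D$. For $M\ge0$, define

$$
w_M(e):=\min\Bigl\{u(e),\ w(e)+\frac{M}{c(e)}\Bigr\},\qquad b(e):=c(e)\bigl(u(e)-w(e)\bigr).
$$

The minimum equals its first term if $b(e)<M$, and its second term otherwise. The vector $w_M$ is non-decreasing in $M$, and it satisfies $w\le w_M\le u$ and $C(w_M)\le M$.

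We maintain a number $M$ and label each edge *free* or *fixed*. Initially, $M=0$ and all edges are free. For the current labels and the current constraint (3), put

$$
\ell_e(z):=\begin{cases}u(e), & e\text{ fixed},\\ w(e)+z/c(e), & e\text{ free},\end{cases}
\qquad\quad
L(z):=\sum_{e\in E}q(e)\,\ell_e(z).
$$

Thus $L$ is an affine function with non-negative slope. It changes when $q$ or a label changes.

**Procedure** $\mathrm{Raise}(d)$

```
1: while L(M) < d do
2:     if L has slope 0, halt and report "infeasible"
3:     M := the solution z of L(z) = d
4:     fix every free edge e with b(e) < M
```

**Lemma 1.** *Consider minimizing $C(x)$ subject to $w\le x\le u$ and $s$ constraints of the form (3). Call* Raise *once for each constraint, keeping $M$ and the labels from one call to the next. Then the loop makes at most $n-1+s$ iterations in total. If a call reports "infeasible", the problem is infeasible. Otherwise, the final vector $w_M$ is an optimal solution, and its value is $M$.*

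**Proof.** *(i) Iterations.* An iteration that fixes no edge either halts or ends with $L(M)=d$, so it is the last of its call. Every other iteration permanently fixes at least one of the $n-1$ edges.

*(ii) Feasibility.* Line 3 increases $M$, because $L(M)<d$ and $L$ has positive slope. Hence, whenever Line 1 is tested, the fixed edges are exactly those with $b(e)<M$, and so $L(M)=\sum_e q(e)w_M(e)$. When a call returns, $w_M$ therefore satisfies its constraint. Later increases of $M$ preserve this. So if no call halts, the final $w_M$ is feasible.

*(iii) Optimality.* Let $x$ be any feasible solution. Both $x(e)\le u(e)$ and $x(e)\le w(e)+C(x)/c(e)$ hold, so $x(e)\le\ell_e(C(x))$ whatever the label of $e$. Thus, at every moment of a call,

$$
d\le\sum_{e\in E}q(e)x(e)\le L\bigl(C(x)\bigr). \tag{4}
$$

By (4), $L$ cannot be a constant less than $d$. Hence Line 2 never halts on a feasible problem. Also by (4), the value assigned in Line 3 is at most $C(x)$, as is the initial value $0$. The final $M$ therefore satisfies $C(w_M)\le M\le C(x)$ for every feasible $x$. By (ii), $w_M$ is optimal, and taking $x=w_M$ gives $C(w_M)=M$. □

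It remains to visit the paths in an order in which $L$ is cheap to update.

**Algorithm 1** (MCSPIT$_\infty$)

```
1: Sort the edges by b(e). Set M := 0 and q := 0, with all edges free.
2: Traverse T depth-first from the root:
       on going down an edge e, set q(e) := 1;
       on reaching a leaf, call Raise(D);
       on going back up an edge e, set q(e) := 0.
3: Return w_M and M.
```

**Theorem 1.** *Algorithm 1 solves MCSPIT$_\infty$ in $O(n\log n)$ time. Apart from the sort, it takes $O(n)$ time.*

**Proof.** At the leaf $t_k$, the vector $q$ is the indicator of $P_k$. By Lemma 1, the algorithm is correct and makes at most $n-1+r<2n$ iterations.

Store $L$ as its two coefficients, both initially $0$. Then Lines 1–3 of Raise take $O(1)$ time. Changing $q(e)$ or fixing $e$ alters a single term of $L$, so the coefficients are updated in $O(1)$ time. This happens at most three times for each edge. Finally, the fixed edges form an initial segment of the sorted list, so Line 4 of Raise only moves a pointer forward along that list. The total time after sorting is $O(n)$. □

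## 3. Solving the Problem MCDSPIT$_\infty$

In this section, we add constraint (2). As in [7,14], let $Q(e)$ be the set of leaves $t_k$ with $e\in P_k$. Since

$$
\sum_{t_k\in Y}x(P_k)=\sum_{e\in E}|Q(e)|\,x(e),
$$

constraint (2) has the form (3), with $q(e)=|Q(e)|$ and $d=B$.

**Algorithm 2** (MCDSPIT$_\infty$)

```
1: Run Lines 1–2 of Algorithm 1.
2: Set q(e) := |Q(e)| for all e, recompute L, and call Raise(B).
3: Return w_M and M.
```

**Theorem 2.** *Algorithm 2 solves MCDSPIT$_\infty$ in $O(n\log n)$ time. Apart from the sort, it takes $O(n)$ time.*

**Proof.** Apply Lemma 1 with $s=r+1$. The number $|Q(e)|$ is $1$ if $e$ ends at a leaf, and otherwise it is the sum of these numbers over the child edges of $e$. So the new $q$ and $L$ are computed in $O(n)$ time. The extra call takes $O(n)$ time, as in the proof of Theorem 1. □

## 4. A Numerical Example

In this section, we trace both algorithms by hand. The tree has edges $e_2=(v_1,v_2)$, $e_3=(v_2,v_3)$, $e_4=(v_2,v_4)$ and $e_5=(v_1,v_5)$. In this order, let

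$$
w=(1,1,2,4),\qquad u=(2,6,6,6),\qquad c=(1,1,2,1),
$$

so that $b=(1,5,8,2)$. Table 2 shows the run for $D=6$ and $B=21$.

**Table 2.** The calls to Raise, with $L$ shown before each step.

| Constraint | $L(z)$ | New $M$ | Edge fixed |
|---|---|---|---|
| leaf $v_3$ | $2+2z$ | $2$ | $e_2$ |
| | $3+z$ | $3$ | $e_5$ |
| leaf $v_4$ | $4+z/2$ | $4$ | none |
| leaf $v_5$ | $6$ | unchanged | none |
| sum | $13+3z/2$ | $16/3$ | $e_3$ |
| | $18+z/2$ | $6$ | none |

Algorithm 1 stops after the leaf $v_5$ and returns $(2,5,4,6)$, of cost $4$. Algorithm 2 continues and returns $(2,6,5,6)$, of cost $6$.

## 5. Conclusions and Further Research

The $O(n\log n)$ bounds of Zhang and Li [7] both follow from Lemma 1. Zero optimal cost, infeasibility and ties among the values $b(e)$ need no separate analysis. The proof also applies unchanged when each leaf has its own threshold $D_k$.

The tree is needed only to list the constraints with $O(n)$ changes to $q$ in total. It would be interesting to find other upgrading problems whose constraints admit such a listing, and to see whether the sort can be removed without complicating the proof.
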